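# Order-Optimal Bounds on Point Sensors and Controller States for Linear Time-Invariant Boundary Control of Scalar Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many point sensors are needed to stabilize a scalar parabolic Partial Differential Equation (PDE) on an interval through one Neumann boundary input, using a linear time-invariant controller with $r$ states. The coefficients are fixed polynomials, apart from an additive reaction parameter $\lambda$. For a required decay rate $\delta$ and all large $\lambda+\delta$, the least number of sensors has order $1+\sqrt{\lambda+\delta}/(r+1)$, uniformly in $r\ge0$. The lower bound holds for every sensor placement and for gains of any size and sign. For constant coefficients and static feedback, we find the least number to within one sensor, and we find it exactly under Dirichlet actuation. In the latter case it equals the number of open-loop eigenvalues in $[-\delta,\infty)$, and it is attained by equally spaced sensors with explicit binomial gains.

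## I. Introduction

Feedback laws for PDEs usually depend on the whole spatial profile of the state, whereas instruments report its value at a few points. The missing information can be supplied by additional sensors or by additional dynamics in the controller. This paper determines the rate at which one can be exchanged for the other.

We study the class of systems considered by Gahlawat and Peet [1],
$$w_t=a(x)w_{xx}+b(x)w_x+(c(x)+\lambda)w,\qquad x\in[0,1],\tag{1}$$
$$w(0,t)=0,\qquad w_x(1,t)=u(t),\tag{2}$$
where $a,b,c$ are real polynomials and $a>0$ on $[0,1]$. In [1], sum-of-squares programming is used to design an infinite-dimensional observer-based controller from the output $w(1,t)$. The observer is justified by comparison with the static law $u=-\kappa w(1,t)$, which stabilizes $w_t=w_{xx}+\lambda w$ only for $\lambda<\pi^2$. We ask how far the observer can be reduced, or whether it can be removed, when more point sensors are allowed.

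One established approach is state feedback, by backstepping [2] or by modal decomposition, for which [4] gives recent quantitative estimates. These methods achieve any decay rate but require weighted integrals of the state. Coarse-grid backstepping laws have been tested in simulation [3]. Static feedback from finitely many sensors is analyzed in [8], [9], but there the number of in-domain actuators grows with the number of sensors.

A second approach uses a finite-dimensional observer [5], [6], [7]. These results show that a sufficiently large order suffices for a particular architecture. They do not bound what other architectures can achieve. The closest necessary conditions known to us concern static feedback with several delays [10]. We are not aware of an earlier determination of the number of point sensors needed for (1)–(2).

Let $n_r$ be the least number of point sensors with which a Linear Time-Invariant (LTI) controller having at most $r$ states achieves decay rate $\delta$. Our main result is that, for fixed $a,b,c$, all large $\lambda+\delta$ and all $r\ge0$,
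$$C^{-1}\Big(1+\frac{\sqrt{\lambda+\delta}}{r+1}\Big)\le n_r\le C\Big(1+\frac{\sqrt{\lambda+\delta}}{r+1}\Big),\tag{3}$$
where $C$ depends only on $a,b,c$. The number of open-loop eigenvalues in $[-\delta,\infty)$ also has order $\sqrt{\lambda+\delta}$. Thus it is the *product* of the number of sensors and $r+1$ that must keep pace with the number of slow modes.

In Sections III and IV we reduce the problem to the location of the zeros of an entire function. Section V treats static feedback with constant coefficients. Sections VI and VII prove the two halves of (3). Section VIII compares the results with [1], and Section IX gives the exact count for Dirichlet actuation with constant coefficients.

## II. Notation

The norm of $L_2(0,1)$ is $\|\cdot\|$. Square roots have nonnegative real part. The letter $C$ denotes positive constants which depend only on $a,b,c$ and may change from line to line. An *absolute* constant depends on nothing. We set $L=\int_0^1a(x)^{-1/2}dx$.

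## III. Problem Statement

An *$(n,r)$-controller* consists of points $0<x_1<\dots<x_n\le1$ and a real system
$$\dot\xi=A_c\xi+B_cv,\qquad u=C_c\xi+D_cv,\qquad v=(w(x_1,t),\dots,w(x_n,t))^T,$$
with $\xi\in\mathbb R^r$. It is *static* if $r=0$. It *achieves rate $\delta$* if there are $M$ and $\delta'>\delta$ such that all closed-loop solutions satisfy
$$\|w(t)\|+|\xi(t)|\le Me^{-\delta't}\big(\|w(0)\|+|\xi(0)|\big).$$
Rate $0$ therefore means exponential stability.

### A. Normal Form

We apply the Liouville transformation. Take $L^{-1}\int_0^xa^{-1/2}$ as the space variable and $t/L^2$ as time, and divide $w$ by $a^{1/4}\exp(-\int_0^x b/(2a))$. Also multiply all signals by $e^{\delta t}$ and rescale $u$. These changes preserve $n$ and $r$, and the problem becomes exponential stabilization of
$$w_t=w_{xx}-q(x)w+\Lambda w,\qquad w(0,t)=0,\qquad w_x(1,t)+hw(1,t)=u.\tag{4}$$
Here $h$, $q$ and $\Lambda-L^2(\lambda+\delta)$ depend only on $a,b,c$. For some $\rho_0>0$, the function $q$ is holomorphic and bounded on the set $U$ of complex points at distance less than $2\rho_0$ from $[0,1]$.

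Moving a constant from $q$ to $\Lambda$, we arrange that $q\le0$ on a real neighborhood of $[0,1]$. We then extend $q$ to a smooth, bounded, nonpositive function on $[0,\infty)$. For constant coefficients we take
$$q=0,\qquad \Lambda=\frac{\lambda+\delta+c}{a}-\frac{b^2}{4a^2}.\tag{5}$$

Let $\varphi(x,z)$ solve
$$\varphi_{xx}=(z+q)\varphi,\qquad \varphi(0,z)=0,\qquad\varphi_x(0,z)=1.$$
It is entire in $z=k^2$. Variation of constants and Gronwall's inequality give, for $y\in[0,1]$ and complex $\zeta$ with $|\zeta-y|\le\rho_0$,
$$|\varphi_x(y,z)|\le Ce^{y\operatorname{Re}k},\qquad |\varphi(\zeta,z)|\le Ce^{y\operatorname{Re}k+|k||\zeta-y|}.\tag{6}$$
They also give $\varphi_x(1,k^2)\sim e^k/2$ and $\varphi(y,k^2)=O(e^{ky}/k)$ as $k\to+\infty$.

### B. Existence and Uniqueness

The closed loop is defined by a sesquilinear form on $\{w\in H^1:w(0)=0\}\times\mathbb C^r$. Since $\|w\|_\infty^2\le2\|w\|\|w_x\|$, the feedback terms have relative form bound zero. Hence the closed loop generates an analytic semigroup with compact resolvent. It is exponentially stable exactly when all its eigenvalues have negative real part [19].

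An eigenvector with eigenvalue $z+\Lambda$ has the form $(\alpha\varphi(\cdot,z),\xi)$. The determinant of the resulting linear equations for $(\alpha,\xi)$ is
$$H(z)=p_0(z)\big(\varphi_x(1,z)+h\varphi(1,z)\big)+\sum_{j=1}^np_j(z)\varphi(x_j,z).\tag{7}$$
The $p_j$ are real polynomials of degree at most $r$, and $p_0(z)=\det((z+\Lambda)I-A_c)$ is monic of degree $r$. Conversely, every such family of polynomials arises from an $(n,r)$-controller, by realizing $-(p_1,\dots,p_n)/p_0$ in observer canonical form. Therefore:

> A controller achieves rate $\delta$ if and only if $H$ has no zeros in $\operatorname{Re}z\ge-\Lambda$.

## IV. A Framework for Counting Sensors

Consider first a generic single-input ODE with $N$ states and $n$ outputs. By the theorem of Brasch and Pearson [12], its poles can be assigned when $n(r+1)\ge N$. This suggests (3), but proves neither inequality.

For the upper bound, moving $N$ poles of a PDE may destabilize the others. For the lower bound, stability is an open condition, so counting parameters does not exclude it. Observability is no obstruction either, because the single sensor $w(1,t)$ sees every mode.

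Both proofs start from the classical transformation operator [18], known in control as the backstepping transformation [2]. For each real $\sigma$ there is a smooth real kernel $K$, independent of $z$, such that
$$\frac{\sinh(x\sqrt{z+\sigma})}{\sqrt{z+\sigma}}=\varphi(x,z)+\int_0^xK(x,y)\varphi(y,z)\,dy.\tag{8}$$
The properties that we need are proved in the Appendix as Lemma 1.

*a) Lower Bound:* We regard $H$ as the transform of a functional supported at the sensors and the actuator. Such a functional annihilates a nonnegative generalized polynomial of degree $2(n+1)(r+1)$. For $\sigma=0$ the kernel $K$ is nonnegative, which transfers this fact to ordinary polynomials. Stability, however, forces $H$ to resemble locally the Laplace transform of a positive density, up to a degree of order $\sqrt\Lambda$.

*b) Controller Synthesis:* For $\sigma=2\Lambda$, Equation (8) supplies a stabilizing state feedback. We replace its integral by an interpolation formula away from the actuator and by a filter near it.

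## V. Static Feedback for Constant Coefficients

For $1\le j\le n$ define $\gamma_{n,j}=\frac jn\binom{2n}{n-j}$, so that $\gamma_{n,n}=1$. Differentiating the binomial expansion of $(2\cos(\omega/2n))^{2n}$ gives
$$S_n(\omega):=\sum_{j=1}^n\gamma_{n,j}\sin\frac{j\omega}n=\sin\frac\omega{2n}\Big(2\cos\frac\omega{2n}\Big)^{2n-1}.\tag{9}$$
The zeros of $S_n(\omega)/\omega$ are therefore the nonzero integer multiples of $n\pi$.

The necessity proof below adapts the argument-principle method for exponential sums in [13, Part III, Problem 206.2]. That method, and the assignment of a root of high multiplicity, are also used for delay equations [11].

**Theorem 1.** *Let $a,b,c$ be constants, suppose that $\Lambda$ in (5) is nonnegative, and let $N=\lfloor\sqrt\Lambda/\pi\rfloor$. Every static controller which achieves rate $\delta$ has at least $N$ sensors in the open interval $(0,1)$. Conversely, for $n=N+1$ and all large $\kappa$, the law*
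$$u=hw(1,t)-\kappa\sum_{j=1}^n\gamma_{n,j}\,w(j/n,t),\tag{10}$$
*written in the variables of (4), achieves rate $\delta$. Hence $N\le n_0\le N+1$.*

*Proof.* For a static controller,
$$F(\omega):=\omega H(-\omega^2)=\omega\cos\omega+\kappa_0\sin\omega+\sum_{j=1}^{n'}\kappa_j\sin(\omega x_j),$$
where $x_1,\dots,x_{n'}$ are the sensors in $(0,1)$ and the $\kappa_j$ are real. Suppose that rate $\delta$ is achieved and that $N\ge1$. Then $F(\omega)/\omega$ has no zeros in $\operatorname{Re}\omega^2\le\Lambda$, a region which contains the strip $|\operatorname{Re}\omega|\le N\pi$.

In this strip, $F(\omega)/\omega$ is real on both axes, and it equals $\frac12e^{-i\omega}(1+o(1))$ uniformly as $\operatorname{Im}\omega\to+\infty$. It therefore has a continuous argument which vanishes on both axes and tends to $-N\pi$ up the right edge. Consequently, $\arg F(N\pi+i\eta)$ starts at $0$ when $\eta=0$ and tends to $-(N-\frac12)\pi$ as $\eta\to\infty$. Moreover,
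$$\operatorname{Re}F(N\pi+i\eta)=(-1)^NN\pi\cosh\eta+\sum_{j=1}^{n'}\kappa_j\sin(N\pi x_j)\cosh(x_j\eta).\tag{11}$$
For large $\eta$ this has the sign $(-1)^N$, so the argument is eventually *below* its limit. It thus takes all the values $-\frac\pi2,\dots,-(N-\frac12)\pi$, and (11) has at least $N$ positive zeros.

On the other hand, (11) is a nonzero even combination of at most $2n'+2$ real exponentials. By Rolle's theorem it has at most $2n'+1$ real zeros, and so at most $n'$ positive ones. Hence $n'\ge N$.

For (10) we have $F(\omega)=\omega\cos\omega+\kappa S_n(\omega)$. By symmetry it suffices to consider the region $\operatorname{Re}\omega^2\le\Lambda$, $\operatorname{Im}\omega\ge0$. As $|\omega|\to\infty$ in this region,
$$F(\omega)=\tfrac12e^{-i\omega}\big[\omega(1+o(1))+i\kappa(1+o(1))\big],$$
with errors independent of $\kappa>0$. Since $|\omega+i\kappa|\ge\max(|\omega|,\kappa)$, there are no zeros outside a compact set which is independent of $\kappa$. On that compact part of the region, $S_n(\omega)/\omega$ is bounded away from zero, because $n^2\pi^2>\Lambda$. So $F(\omega)/\omega$ has no zeros there when $\kappa$ is large. ∎

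## VI. A Lower Bound for Spatially Varying Coefficients

When the coefficients vary, $H$ is no longer an exponential sum. Replacing $\varphi$ by its asymptotic form does not help, since the terms of (7) may cancel to a size far below the error of that replacement. We use a positivity argument which is unaffected by such cancellation.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For fixed $a,b,c$ and all sufficiently large $\lambda+\delta$, every $(n,r)$-controller which achieves rate $\delta$ satisfies*
$$n(r+1)\ge c_0L\sqrt{\lambda+\delta}.$$
*The threshold on $\lambda+\delta$ depends only on $a,b,c$.*

*Proof.* Take $\Lambda$ so large that (4) is open-loop unstable, which forces $n\ge1$, and that $k_1:=\sqrt\Lambda/2$ satisfies $k_1^2>\sup|q|$. Set
$$m=2(n+1)(r+1),\qquad E(k)=kH(k^2),\qquad X(k)=\frac{E'(k)}{E(k)}.$$

*Step 1: Consequences of stability.* The function $H$ is nonconstant and entire of order at most $1/2$, and its zeros $z_i$ lie in $\operatorname{Re}z<-\Lambda$. By Hadamard's theorem,
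$$\mu(z):=\frac{H'(z)}{H(z)}=\sum_i\frac1{z-z_i}$$
has positive real part on $\operatorname{Re}z>-\Lambda$. In particular, $X(k)=1/k+2k\mu(k^2)>0$ for $k>0$. Also $H(k^2)\sim k^{2r}e^k/2$ as $k\to+\infty$, so
$$\limsup_{k\to\infty}X(k)\ge1.\tag{12}$$

Fix $k_0\ge k_1$ and write $X_0=X(k_0)$. The function $\mu(z)+1/(2z)$ has positive real part on the disk $|z-k_0^2|<k_0^2$ and is real at its center. By Carathéodory's inequality, its modulus on $|z-k_0^2|\le\frac9{16}k_0^2$ is at most $25/7$ times its central value. Hence $|X(k)|\le5X_0$ for complex $k$ with $|k-k_0|\le k_0/4$. Cauchy's estimates give
$$\theta:=\frac{k_0X'(k_0)}{X_0}\le20,\qquad |X''(k)|\le\frac{640X_0}{k_0^2}\quad\text{for }|k-k_0|\le\frac{k_0}8.\tag{13}$$

*Step 2: A differential inequality.* We claim that, for an absolute constant $C_1$,
$$k_0^4X'(k_0)^3\le C_1\,m\,X(k_0)^2\qquad\text{for all }k_0\ge k_1.\tag{14}$$
We may assume that $\theta>0$. Let $\epsilon=10^{-6}$ and
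$$R=\epsilon\theta k_0,\qquad T=R^2X'(k_0)=\epsilon^2\theta^3k_0X_0.$$
Define $f$ near $|\zeta|\le3$ by $f(0)=0$ and
$$E(k_0+R\zeta)=E(k_0)\,e^{RX_0\zeta}\,e^{Tf(\zeta)}.\tag{15}$$
Then $f$ is real on the real axis, $f'(0)=0$ and $f''(\zeta)=X'(k_0+R\zeta)/X'(k_0)$. By (13), $|f''-1|\le1920\epsilon<1/100$.

By Lemma 2 of the Appendix, there is a nonzero real polynomial $P$ of degree at most $m$ such that
$$P(\partial_k)E(k_0)=0,\qquad P(x)\ge P(-x)e^{-2k_0x}\quad\text{for }x\ge0.\tag{16}$$
Let $Q(t)=P(X_0+\epsilon\theta^2X_0t)$, and scale $P$ by a positive number so that $\max_{[-1,1]}|Q|=1$. Since $T/R=\epsilon\theta^2X_0$, Equations (15) and (16) give
$$Q(T^{-1}\partial_\zeta)\,e^{Tf(\zeta)}\big|_{\zeta=0}=0.\tag{17}$$

Suppose that $T\ge\max(T_0,m/\gamma)$, where $T_0$ and $\gamma\le1/10$ are the absolute constants of Lemma 3. For $|t|\le1$, the point $x=X_0+\epsilon\theta^2X_0t$ lies in $[X_0/2,3X_0/2]$. Hence $P(-x)=Q(t')$ for some $t'$ with $|t'|\le3/(\epsilon\theta^2)$. Chebyshev's growth bound and $m\le T$ yield
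$$|P(-x)|\le\Big(\frac6{\epsilon\theta^2}\Big)^m\le\exp\frac{6T}{\epsilon\theta^2}\le e^{120\epsilon k_0X_0}.$$
By (16), it follows that $Q(t)\ge-e^{-k_0X_0/2}\ge-e^{-T}$ on $[-1,1]$.

Lemma 3 now shows that the left side of (17) is positive, a contradiction. Thus $T<\max(T_0,m/\gamma)$. Since $T=\epsilon^2k_0^4X'(k_0)^3/X_0^2$, this proves (14).

*Step 3: Integration.* The Schwarz–Pick inequality gives $|\mu'(z)|\le\mu(z)/(z+\Lambda)$ for $z>0$. At $z=k_1^2=\Lambda/4$ this implies
$$k_1X'(k_1)\ge\frac35X(k_1)-\frac8{5k_1}.$$
Either $k_1X(k_1)<16$, or the right side is at least $X(k_1)/2$, in which case (14) gives $k_1X(k_1)\le8C_1m$. In both cases $X(k_1)\le C_2m/k_1$ with $C_2$ absolute.

Finally, (14) says that $(X^{1/3})'\le\frac13(C_1m)^{1/3}k^{-4/3}$ for $k\ge k_1$. Integrating and using (12), we obtain
$$1\le\Big(\frac{C_2m}{k_1}\Big)^{1/3}+\Big(\frac{C_1m}{k_1}\Big)^{1/3}.$$
Hence $\sqrt\Lambda$ is at most an absolute multiple of $m\le4n(r+1)$. The theorem follows because $\Lambda\ge L^2(\lambda+\delta)/2$ for large $\lambda+\delta$. ∎

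## VII. Controller Synthesis

We now attain the order of this bound for every $r$. The construction combines variable-order quadrature on a geometric mesh, as in [16], with a functional observer in the sense of [17].

**Theorem 3.** *For fixed $a,b,c$, all sufficiently large $\lambda+\delta$ and every $r\ge0$, rate $\delta$ is achieved by a controller with at most $r$ states and at most*
$$C\Big(1+\frac{\sqrt{\lambda+\delta}}{r+1}\Big)$$
*sensors. The constant and the threshold depend only on $a,b,c$.*

*Proof.* Let $d=\lfloor r/2\rfloor$. Throughout, $z=k^2$ and $\operatorname{Re}z\ge-\Lambda$, so that
$$|k|\le2\operatorname{Re}k+\sqrt\Lambda.\tag{18}$$

*Step 1: A reference feedback.* Differentiate (8) at $x=1$ with $\sigma=2\Lambda$, and write $\chi_*(y)=K_x(1,y)$. Then
$$H_*(z):=\cosh\sqrt{z+2\Lambda}=\varphi_x(1,z)+K(1,1)\varphi(1,z)+\int_0^1\chi_*(y)\varphi(y,z)\,dy.\tag{19}$$
Since $\operatorname{Re}\sqrt{z+2\Lambda}\ge\max(\operatorname{Re}k,\sqrt\Lambda)$, we have $|H_*(z)|\ge\frac14e^{\operatorname{Re}k}$ for $\Lambda\ge1$. By Lemma 1, $\chi_*$ is holomorphic within distance $\rho_0$ of $[0,1]$, and there
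$$|\chi_*(y)|\le C\Lambda^2e^{C\sqrt{\Lambda|1-y|}}.\tag{20}$$
We will approximate the integral in (19) with error at most $C\Lambda^{-1}e^{\operatorname{Re}k}$.

*Step 2: Interpolation away from the actuator.* Let
$$\epsilon_0=\tfrac14\min(\rho_0,\tfrac12),\qquad t_l=(1-\epsilon_0)^l,\qquad y_l=1-t_l,\qquad I_l=[y_l,y_{l+1}].$$
The length of $I_l$ is $\epsilon_0t_l$. On the disk $|\zeta-y_l|\le4\epsilon_0t_l$, Equations (6) and (18) give
$$|\varphi(\zeta,z)|\le Ce^{\operatorname{Re}k+\sqrt{\Lambda t_l}}.$$
By Hermite's contour formula for the remainder, polynomial interpolation at any $m_l$ or more nodes of $I_l$, counted with multiplicity, has error on $I_l$ at most $\frac43\,3^{-m_l}$ times this bound.

Take $m_l=\lceil C_3\sqrt{\Lambda t_l}+3\log\Lambda\rceil$, where $C_3$ exceeds the constant in the exponent of (20) by one. Use $\lceil m_l/(2d+2)\rceil$ interior nodes of $I_l$, each of multiplicity $2d+2$. Replacing $\varphi$ by its interpolant then changes $\int_{I_l}\chi_*\varphi$ by at most $C\Lambda^{-1}|I_l|e^{\operatorname{Re}k}$.

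The new integral is a real linear combination of $x$-derivatives of $\varphi$ at the nodes, of order at most $2d+1$. By the equation for $\varphi$, it is a combination of $\varphi$ and $\varphi_x$ at the nodes, whose coefficients are polynomials in $z$ of degree at most $d$. We make this replacement for $0\le l<J$, with $J$ chosen in the next step.

*Step 3: The interval $[y_J,1]$.* If $d<3\log\Lambda$, let $J$ be the least index with $t_J\le\Lambda^{-3}$, and discard the integral over $[y_J,1]$. By (6) and (20), the error is at most $C\Lambda^{-1}e^{\operatorname{Re}k}$.

If $d\ge3\log\Lambda$, let $J$ be the least index with
$$t:=t_J\le\epsilon_1\min(1,d^2/\Lambda),$$
where $\epsilon_1\in(0,1)$ will be fixed shortly. Set $\mathcal M=\partial_y^2-q+2\Lambda$. Let $\chi$ solve $\mathcal M^d\chi=0$ and have the same derivatives as $\chi_*$ at $y=1$ up to order $2d-1$.

The kernel which solves $\mathcal Mg_1=g_2$ with zero Cauchy data is bounded by $C|y-y'|$, uniformly in $\Lambda$. This follows from Gronwall's inequality, by comparison with $\sin(\sqrt{2\Lambda}(y-y'))/\sqrt{2\Lambda}$. Applying this kernel $d$ times gives
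$$\max_{[y_J,1]}|\chi_*-\chi|\le\frac{(Ct^2)^d}{(2d)!}\max_{[y_J,1]}|\mathcal M^d\chi_*|.$$
Suppose that $B\ge1$ and $(B+1)\epsilon_1\le\rho_0$. Apply Cauchy's estimate $d$ times on disks centered at $1$, decreasing the radius from $(B+1)t$ to $t$ in equal steps. Each application of $\mathcal M$ costs a factor of at most $2d^2/(Bt)^2+3\Lambda$. Using (20) and $(2d)!\ge(2d/e)^{2d}$, we get
$$\max_{[y_J,1]}|\chi_*-\chi|\le C\Lambda^2\Big[C(B^{-2}+\epsilon_1^2)\,e^{C\sqrt{(B+1)\epsilon_1}}\Big]^d.$$
Choose $B$ large and then $\epsilon_1$ small, so that the bracket is at most $e^{-1}$. The right side is then at most $C/\Lambda$, and we may replace $\chi_*$ by $\chi$ on $[y_J,1]$.

Since $\mathcal M\varphi=(z+2\Lambda)\varphi$, Green's formula with $\chi_i=\mathcal M^i\chi$ gives
$$\int_{y_J}^1\chi\varphi\,dy=\sum_{i=0}^{d-1}\frac{\big[\chi_i\varphi_x-\chi_i'\varphi\big]_{y_J}^1}{(z+2\Lambda)^{i+1}}.$$
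This involves only the two endpoints, with strictly proper rational coefficients.

*Step 4: Realization.* We have constructed
$$H_1=(1+A_0)\varphi_x(1,z)+B_0\varphi(1,z)+\sum_{j\ge1}\big(A_j\varphi_x(x_j,z)+B_j\varphi(x_j,z)\big),\tag{21}$$
with $|H_1-H_*|\le C\Lambda^{-1}e^{\operatorname{Re}k}$ and $0<x_j\le y_J<1$. The real rational function $A_0$ is strictly proper, and $B_0$ is proper. All the coefficients become polynomials of degree at most $2d$ when multiplied by $(z+2\Lambda)^d$. For large $\Lambda$ we have $|H_1|\ge\frac18e^{\operatorname{Re}k}$.

In the sum in (21), replace $\varphi_x(x_j,z)$ by $(\varphi(x_j+\eta,z)-\varphi(x_j,z))/\eta$, and multiply that sum by $(1+\eta z)^{-d}$. Call the resulting function $H_\eta$. As $\eta\downarrow0$, we have $H_\eta\to H_1$ locally uniformly.

For small $\eta$, both the old and the new sum are bounded on $\operatorname{Re}z\ge-\Lambda$ by a fixed polynomial in $|k|$ times $e^{(1+y_J)\operatorname{Re}k/2}$. By (18), it follows that $e^{-\operatorname{Re}k}|H_\eta-H_1|\to0$ uniformly on this half-plane. We can therefore fix $\eta<1/(2\Lambda)$ so that $H_\eta$ has no zeros there.

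The function $(z+2\Lambda)^d(z+1/\eta)^dH_\eta(z)$ has the form (7), with $p_0$ monic of degree $2d\le r$. It has no zeros in $\operatorname{Re}z\ge-\Lambda$, so it defines a controller which achieves rate $\delta$.

*Step 5: The number of sensors.* In both cases $J\le C\log\Lambda$. Since $\sum_l\sqrt{t_l}$ converges, we have $\sum_{l<J}m_l\le C\sqrt\Lambda$. The number of sensors is at most
$$3+2\sum_{l<J}\Big\lceil\frac{m_l}{2d+2}\Big\rceil\le3+2J+\frac{C\sqrt\Lambda}{d+1}.$$
If $d<3\log\Lambda$, then $J\le C\sqrt\Lambda/(d+1)$. Otherwise,
$$J\le C\big(1+\log\max(1,\sqrt\Lambda/d)\big)\le C(1+\sqrt\Lambda/d).$$
Since $2(d+1)\ge r+1$, the theorem follows. ∎

Theorems 2 and 3 together prove (3).

## VIII. Comparison With Existing Results

### A. Static Feedback

Consider Example 1 of [1], namely $w_t=w_{xx}+\lambda w$ with (2). By Theorem 1, static stabilization with $n$ sensors, one of which is the sensor $w(1,t)$ used in [1], is possible if and only if
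$$\lambda<n^2\pi^2.$$
The case $n=1$ is the Sturm–Liouville threshold of [1, Section XIII]. With unrestricted placement, $n$ sensors cannot stabilize any $\lambda\ge(n+1)^2\pi^2$ by static feedback.

For $n=2$, the law
$$u(t)=-\kappa\big(w(1,t)+2w(\tfrac12,t)\big)$$
stabilizes any given $\lambda<4\pi^2\approx39.48$ when $\kappa$ is large. For comparison, the observer-based designs reported in [1] reach $\lambda\approx27.12$ at polynomial degree 11, using one sensor.

### B. Dynamic Feedback

Theorem 3 with $r=0$ shows that, throughout the class (1)–(2), the observer of [1] can be removed at the cost of $O(\sqrt{\lambda+\delta})$ sensors. Theorem 2 limits every finite-dimensional LTI implementation with point sensors. It applies whether the implementation comes from a sum-of-squares design, from backstepping or from a modal observer.

## IX. Alternative Boundary Conditions

We finally consider Dirichlet actuation, which is also among the cases tested in [1]:
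$$w(0,t)=0,\qquad w(1,t)=u(t),$$
with sensors in $(0,1)$.

**Theorem 4.** *For constant $a,b,c$ and Dirichlet actuation, the least number of sensors with which a static controller achieves rate $\delta$ equals the number $N$ of open-loop eigenvalues in $[-\delta,\infty)$. In the variables of the normal form, this number is attained by*
$$u(t)=-\sum_{j=1}^N\frac j{N+1}\binom{2N+2}{N+1-j}\,w\Big(\frac j{N+1},t\Big).\tag{22}$$

*Proof.* For $u=-\sum_j\kappa_jw(x_j,t)$, the characteristic function is $H(z)=\varphi(1,z)+\sum_j\kappa_j\varphi(x_j,z)$. Let $w_D$ solve $(z-\partial_x^2)w_D=g$ with homogeneous Dirichlet conditions. The solution of the same equation with the closed-loop boundary conditions is
$$w=w_D-\frac{\varphi(\cdot,z)}{H(z)}\sum_j\kappa_jw_D(x_j).$$
As $z\to\infty$ in $|\arg z|\le3\pi/4$, we have
$$\|w_D\|=O(|z|^{-1})\|g\|,\qquad\|w_D\|_\infty=O(|z|^{-3/4})\|g\|,\qquad\|\varphi/H\|=O(|z|^{-1/4}).$$
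The closed-loop operator is therefore sectorial. It is densely defined and has compact resolvent, so the criterion of Section III applies.

The case $N=0$ is trivial. Otherwise $N=\lfloor\sqrt\Lambda/\pi\rfloor$. For (22) we have $\omega H(-\omega^2)=S_{N+1}(\omega)$, so rate $\delta$ is achieved by (9).

Conversely, suppose that $n$ sensors achieve rate $\delta$, and let $F(\omega)=\omega H(-\omega^2)$. As $\operatorname{Im}\omega\to+\infty$ in the strip $|\operatorname{Re}\omega|\le N\pi$, we have $F(\omega)/\omega\sim e^{-i\omega}/(2\operatorname{Im}\omega)$. As in Theorem 1, $F(N\pi)>0$, and $\arg F(N\pi+i\eta)$ moves from $0$ to the limit $-(N-\frac12)\pi$. Hence
$$\operatorname{Re}F(N\pi+i\eta)=\sum_{j=1}^n\kappa_j\sin(N\pi x_j)\cosh(x_j\eta)$$
is not identically zero and has at least $N-1$ positive zeros. Such a sum has at most $n-1$ positive zeros. Thus $n\ge N$. ∎

## X. Conclusion and Future Work

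For LTI boundary control of (1)–(2) with large $\lambda+\delta$, we have determined the least number of point sensors up to constant factors, for every controller order. For constant coefficients and static feedback, the count is within one under Neumann actuation and exact under Dirichlet actuation.

The constants in (3) have not been optimized. In particular, we do not know whether, for spatially varying coefficients, the least number of static sensors is asymptotically equal to the number of slow modes. The binomial gains grow exponentially with the number of sensors, and we make no claim about sensitivity to noise or to errors in placement.

## Appendix

The first lemma records properties of the classical kernel [2], [18].

**Lemma 1 (Transformation).** *For every real $\sigma$, Equation (8) holds with a smooth real kernel $K$ on $0\le y\le x$. If $\sigma=0$, then $K\ge0$. If $\sigma=2\Lambda$ and $\Lambda$ is large, then $K_x(1,\cdot)$ extends holomorphically to distance $\rho_0$ from $[0,1]$ and satisfies (20).*

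*Proof.* Let $V=\sigma-q$. Differentiating twice and integrating by parts shows that (8) holds if
$$K_{xx}-K_{yy}=V(y)K,\qquad K(x,0)=0,\qquad K(x,x)=\tfrac12\int_0^xV.$$
Write $K(x,y)=G(x+y,x-y)$. These conditions follow from
$$G(\alpha,\beta)=\frac12\int_{\beta/2}^{\alpha/2}V+\frac14\int_\beta^\alpha\!\int_0^\beta V\Big(\frac{\tau-\tau'}2\Big)G(\tau,\tau')\,d\tau'd\tau.$$
We solve this by successive approximation, $G=\sum_{l\ge0}G_l$, integrating along straight segments.

Put $\Delta(\alpha,\beta)=|\alpha-\beta|+|\beta|$. On the segments of integration, $\Delta(\tau,\tau')\le|\tau-\beta|+|\beta|$. If $|V|\le M$ and $|G_0|\le M'$, induction therefore gives
$$|G_l|\le M'\frac{(M|\beta|\Delta/4)^l}{(l!)^2},\qquad |G|\le M'e^{\sqrt{M|\beta|\Delta}}.$$
This proves convergence on bounded real triangles, and smoothness follows from the integral equation. If $\sigma=0$, then $V\ge0$, so every $G_l$ is nonnegative for $0\le\beta\le\alpha$.

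The same estimates hold on the bounded convex complex domain where $\alpha/2$, $\beta/2$ and $(\alpha-\beta)/2$ lie in $U$. Indeed, the points $(\tau,\tau')$ lie in the convex hull of $(\alpha,\beta)$, $(\alpha,0)$, $(\beta,\beta)$ and $(\beta,0)$, all of which belong to that domain. For $\sigma=2\Lambda$, we conclude that $K$ is holomorphic there, with $|K(x,y)|\le C\Lambda e^{C\sqrt{\Lambda|x-y|}}$. Cauchy's estimate on $|x-1|=1/\Lambda$ gives (20). ∎

The second lemma uses the standard construction of a nonnegative element of a Chebyshev system with prescribed zeros [14].

**Lemma 2 (Annihilation).** *Let $H$ have the form (7), and let $E(k)=kH(k^2)$ and $m=2(n+1)(r+1)$. If $k_0>0$ and $k_0^2\ge\sup|q|$, then some nonzero real polynomial $P$ of degree at most $m$ satisfies (16).*

*Proof.* Let $z_0=k_0^2$ and $\mathcal L=\partial_x^2-q-z_0$. For a real polynomial $P$ of degree $j$, define
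$$\Psi_P(x)=P(\partial_k)\big[k\varphi(x,k^2)\big]_{k=k_0}.$$
This is a combination of the functions $\partial_z^i\varphi(x,z_0)$, $i\le j$, with nonzero top coefficient. We have $\mathcal L\,\partial_z^i\varphi=i\,\partial_z^{i-1}\varphi$ at $z_0$. Hence every $\mathcal L^i\Psi_P$ vanishes at $x=0$, and $\mathcal L^j\Psi_P$ is a nonzero multiple of $\varphi(\cdot,z_0)$.

Because $z_0+q\ge0$, the function $\varphi(\cdot,z_0)$ is positive on $(0,\infty)$. Likewise, the solution of $\mathcal L\psi=0$ with $\psi(0)=1$ and $\psi'(0)=0$ is positive on $[0,\infty)$, and
$$\mathcal L\Psi=\psi^{-1}\big(\psi^2(\Psi/\psi)'\big)'.$$
Suppose that $\Psi(0)=0$ and that $\Psi$ has at least $l$ zeros in $(0,\infty)$, counted with multiplicity. Two applications of Rolle's theorem show that $\mathcal L\Psi$ has at least $l-1$ zeros there. It follows that $\Psi_P$ has at most $\deg P$ zeros in $(0,\infty)$.

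Choose $n+1$ distinct positive points which include the sensors and the point $1$. Requiring $\Psi_P$ to vanish to order $2r+2$ at each imposes $m$ homogeneous linear conditions. Thus there is a solution $P\ne0$ of degree at most $m$. By the preceding count, $\Psi_P$ has no other positive zeros, and these zeros have exactly the prescribed even order. After changing sign if necessary, $\Psi_P\ge0$ on $[0,\infty)$.

Since $p_j(z)\varphi=p_j(\partial_x^2-q)\varphi$, we can write $H(z)=\ell(\varphi(\cdot,z))$. Here $\ell$ is independent of $z$ and involves only derivatives of order at most $2r+1$ at the chosen points. Therefore $P(\partial_k)E(k_0)=\ell(\Psi_P)=0$.

Finally, multiply (8), with $\sigma=0$, by $k$ and apply $P(\partial_k)$ at $k_0$. By Lemma 1,
$$\tfrac12\big(P(x)e^{k_0x}-P(-x)e^{-k_0x}\big)=\Psi_P(x)+\int_0^xK(x,y)\Psi_P(y)\,dy\ge0.\qquad∎$$

The last lemma uses the saddle-point method, as in [15]. The function $e^{Tf}$ is not assumed to be the transform of a positive measure.

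**Lemma 3 (Positivity).** *There are absolute constants $\gamma\in(0,1/10]$ and $T_0$ with the following property. Let $f$ be holomorphic near $|\zeta|\le3$ and real on the real axis, with $f(0)=f'(0)=0$ and $|f''-1|\le1/100$ on this disk. Let $T\ge T_0$. Let $Q$ be a real polynomial of degree at most $m\le\gamma T$, with $\max_{[-1,1]}|Q|=1$ and $Q\ge-e^{-T}$ on $[-1,1]$. Then*
$$Q(T^{-1}\partial_\zeta)\,e^{Tf(\zeta)}\big|_{\zeta=0}>0.$$

*Proof.* We have $|f'(s)-s|\le|s|/100$ and $|f(s)-s^2/2|\le|s|^2/200$. For $x\in[-1,1]$, define the real function
$$\rho(x)=\frac T{2\pi i}\int_{-2i}^{2i}e^{T(f(s)-xs)}\,ds.$$

We first show that $\rho$ is positive. There is a real $s_x$ with $f'(s_x)=x$. It has the sign of $x$ and satisfies $|s_x|\le1.02|x|$. Moreover, $I(x):=xs_x-f(s_x)\le0.51x^2$.

Deform the path into two horizontal segments and the vertical segment through $s_x$. On the horizontal segments, $\operatorname{Re}(f(s)-xs)\le-1.9$. On the vertical segment $s=s_x+iv$,
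$$f(s)-xs=-I(x)-v^2\int_0^1(1-t)f''(s_x+itv)\,dt.$$
The last integral has real part at least $0.49$. By Cauchy's estimate for $f'''$, it equals $\frac12f''(s_x)+O(|v|)$ with an absolute constant. Rescaling $v$ by $\sqrt T$, we obtain, uniformly in $f$ and $x$,
$$\rho(x)=\sqrt{\frac T{2\pi f''(s_x)}}\;e^{-TI(x)}(1+o(1))+O(Te^{-1.9T}).$$
Thus, for large $T$,
$$\rho(x)\ge e^{-Tx^2}\qquad\text{for }|x|\le1.\tag{23}$$

Next, for complex $\zeta$ with $|\zeta|\le1/10$,
$$\int_{-1}^1e^{T\zeta x}\rho(x)\,dx=\frac1{2\pi i}\int_{-2i}^{2i}e^{Tf(s)}\,\frac{e^{T(s-\zeta)}-e^{-T(s-\zeta)}}{s-\zeta}\,ds.$$
Let $\Gamma_\pm$ be the polygonal path through $-2i$, $\pm1-2i$, $\pm1+2i$ and $2i$. Move the whole integral to $\Gamma_-$, and then move its second term to $\Gamma_+$. The pole at $\zeta$ contributes $e^{Tf(\zeta)}$. On $\Gamma_\pm$ we have $|s-\zeta|\ge0.9$ and
$$\operatorname{Re}\big(f(s)\mp(s-\zeta)\big)\le-\tfrac12+\tfrac1{40}+\tfrac1{10}=-\tfrac38.$$
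Hence, for large $T$,
$$\Big|e^{Tf(\zeta)}-\int_{-1}^1e^{T\zeta x}\rho(x)\,dx\Big|\le e^{-T/3}\qquad\text{for }|\zeta|\le\tfrac1{10}.\tag{24}$$
In particular, $\int_{-1}^1\rho\le2$.

Write $Q(x)=\sum_jQ_jx^j$. The Chebyshev and Markov inequalities give an absolute constant $C_4>1$ such that
$$\sum_j|Q_j|\le C_4^{m+1},\qquad\int_{-1/3}^{1/3}|Q|\,dx\ge C_4^{-m-1}.$$
For $j\le m\le T/10$ we have $j!\,(10/T)^j\le1$. Cauchy's estimates applied to (24) therefore yield
$$\Big|Q(T^{-1}\partial_\zeta)e^{Tf}\big|_{\zeta=0}-\int_{-1}^1Q\rho\,dx\Big|\le C_4^{m+1}e^{-T/3}.$$
On the other hand, (23) and $Q\ge|Q|-2e^{-T}$ give
$$\int_{-1}^1Q\rho\,dx\ge C_4^{-m-1}e^{-T/9}-4e^{-T}.$$
Choose $\gamma\le1/10$ so that $2\gamma\log C_4\le1/9$, and then take $T_0$ large. The last expression then exceeds $C_4^{m+1}e^{-T/3}$, which completes the proof. ∎

## References

[1] A. Gahlawat and M. M. Peet, "A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1507.05888.

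[2] A. Smyshlyaev and M. Krstic, "Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] D. M. Bošković, A. Balogh and M. Krstic, "Backstepping in infinite dimension for a class of parabolic distributed parameter systems," *Math. Control Signals Systems*, vol. 16, 2003.

[4] S. Xiang, Y. Xiao and C. Zhang, "Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen-Cahn equation," arXiv:2607.03031, 2026.

[5] R. F. Curtain, "Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[6] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 109285, 2020.

[7] H. Lhachemi and C. Prieur, "Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement," arXiv:2108.10664, 2021.

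[8] E. Fridman and A. Blighovsky, "Robust sampled-data control of a class of semilinear parabolic systems," *Automatica*, vol. 48, 2012.

[9] A. Azouani and E. S. Titi, "Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm," *Evol. Equ. Control Theory*, vol. 3, 2014.

[10] V. L. Kharitonov, S.-I. Niculescu, J. Moreno and W. Michiels, "Static output feedback stabilization: necessary conditions for multiple delay controllers," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[11] G. Mazanti, I. Boussaada and S.-I. Niculescu, "Multiplicity-induced-dominancy for delay-differential equations of retarded type," *J. Differential Equations*, vol. 286, 2021.

[12] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[13] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Springer, 1972.

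[14] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[15] H. E. Daniels, "Saddlepoint approximations in statistics," *Ann. Math. Statist.*, vol. 25, 1954.

[16] C. Schwab, "Variable order composite quadrature of singular and nearly singular integrals," *Computing*, vol. 53, 1994.

[17] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[18] V. A. Marchenko, *Sturm–Liouville Operators and Applications*. Birkhäuser, 1986.

[19] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.
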